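# Age of Information in G/G/1/1 Systems with Blocking: When Poisson Arrivals Are Worst and Periodic Arrivals Are Best

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the age of information in a G/G/1/1 system with blocking depends on the arrival process. Soysal and Ulukus state that the average age is at most that of the M/G/1/1 system with the same arrival rate when the interarrival and service times are both log-concave. We first prove this bound for all interarrival times that are new better than used in expectation (NBUE) and all service times with increasing failure rate (IFR). We show that neither class can be enlarged within the standard hierarchy of ageing classes. Next, when both distributions are IFR, we bound the entire age distribution in the usual stochastic order. This bound involves the blocking probability and is at least as tight as the M/G/1/1 bound. Then, for exponential service times, we derive an exact age expression for arbitrary arrival times. It shows that periodic arrivals minimize the average age among all arrival processes that have a given rate and are independent of the service times. Finally, when the service time is a mixture of exponentials and second moments are finite, we show that every non-periodic renewal input is outperformed by a periodic input of no larger rate. This last conclusion fails for uniform service times.

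## I. Introduction

A monitor that tracks a remote source needs recent updates. The age of information (AoI), which is the time elapsed since the newest delivered update was generated, measures how well this need is met [3]. Age formulas are simplest for Poisson arrivals, whereas sensors usually generate updates more regularly. A designer therefore needs to know whether the Poisson formula is a safe estimate, and whether perfectly regular updates are best. When a busy server discards new updates, neither answer is evident, because regular updates may repeatedly arrive just before the server becomes free.

For such blocking systems, reference [4] calculates the average age of the M/M/1/1 queue, and reference [5] that of the M/G/1/1 queue. Soysal and Ulukus [1] derive an exact expression for G/G/1/1 systems. Reference [6] characterizes the stationary age distribution, reference [7] bounds the age violation probability, and reference [8] obtains the age distribution of slotted systems with any finite buffer. For first come first served queues, reference [9] shows that determinacy minimizes age, and reference [10] derives stochastic bounds in the presence of background traffic.

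The closest work to ours is [1]. Its Theorem 5 states that, for log-concave interarrival and service times, replacing the arrivals by a Poisson process of the same rate cannot decrease the average age. The proof uses [1, Lemma 3], according to which the time between accepted updates is log-concave. That lemma does not hold in general, as we show in Section III-A. The earlier preprint [2] states the comparison under a weaker assumption on the service time, and we give a counterexample to that version. Regarding the best arrival process, [1, Corollary 4] shows that deterministic interarrival times minimize an upper bound on the age. For the exact age with exponential service, [1] observes numerically that they are best, and that exponential interarrival times are worst among log-concave ones.

In this paper, our main result (Theorem 1) proves the Poisson comparison for NBUE interarrival times and IFR service times. Both classes strictly contain the log-concave class. Theorem 2 shows that, among the standard ageing classes, this pair is the largest possible. Our second contribution (Theorem 3) strengthens the comparison from averages to distributions when both times are IFR, and when the interarrival times are NBUE and the service is exponential.

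Our remaining contributions concern the best arrival process. For exponential service, Theorem 4 extends the exact expression of [1] to arbitrary arrival times, and proves that periodic arrivals are optimum when there is no feedback from the server. Theorem 5 treats renewal arrivals and mixtures of exponential service times. We do not consider preemption in service.

## II. System Model

Updates arrive at times $A_0=0$ and $A_k=Y_1+\dots+Y_k$. Except in Section III-C, the interarrival times $Y_n$ are independent and identically distributed (i.i.d.), with mean $m$. The service times $S_n$ are i.i.d. and independent of the arrivals. Throughout, $Y$ and $S$ are positive and have finite second moments. They need not have densities.

### A. Blocking Discipline

An update is accepted only if it finds the server idle. As in [1], an update that arrives exactly at a departure instant is blocked. The idle time that follows a service of length $s$ started at time zero is

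$$W(s)=\min\{A_k: A_k>s\}-s .$$

The effective interarrival time, i.e., the time between two accepted updates, is $G=S+W(S)=A_K$. Wald's equation gives $E[G]=mE[K]$. The long-run fraction of blocked updates is $P_b=1-1/E[K]$.

### B. Notation

For a positive random variable $X$, let $\bar F_X(t)=\Pr(X>t)$ and $\pi_X(t)=E[(X-t)^+]$. The equilibrium version $X^*$ has density $\bar F_X/E[X]$, so that $\Pr(X^*>t)=\pi_X(t)/E[X]$. We write $X\le_{\rm st}X'$ if $\bar F_X\le\bar F_{X'}$.

We call $X$ *NBUE* if $\pi_X\le E[X]\bar F_X$, i.e., if its mean residual life never exceeds its mean. We call it *IFR* if $\bar F_X$ is log-concave on $[0,\infty)$. The other ageing classes are listed in Section V-G.

## III. G/G/1/1 with Blocking

Let $\mathcal A$ have the long-run time-average distribution of the age, and let $\Delta=E[\mathcal A]$. Between two deliveries, the age grows from $S_n$ to $G_n+S_{n+1}$, where $S_{n+1}$ is independent of $G_n$. The mean time that it spends above $x$ is $E[(G_n+S_{n+1}-x)^+]-E[(S_{n+1}-x)^+]$. Dividing by $E[G]$ gives the known relations [6, Theorem 6], [1]

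$$\mathcal A\overset{d}{=}S+G^*,\qquad \Delta=\frac{E[G^2]}{2E[G]}+E[S], \tag{1}$$

where $S$ and $G^*$ are independent. The subscript M/G denotes the system with the same service times and Poisson arrivals of rate $1/m$. Its average age is [5]

$$\Delta_{\rm M/G}=m+\tau+E[S],\qquad \tau=\frac{E[S^2]}{2(m+E[S])}. \tag{2}$$

### A. Age for NBUE Interarrival and IFR Service Times

The effective interarrival time does not inherit log-concavity from $Y$ and $S$. If $Y$ is uniform on $[1,1.1]$ and $S$ is uniform on $[0,2]$, then $G$ puts positive mass on each of $[1,1.1]$ and $[2,2.2]$, and none in between. We therefore work directly with the renewal function of the arrivals.

**Theorem 1.** *Consider a blocking system whose interarrival times are NBUE with mean $m$ and whose service times are IFR. Then*

$$\Delta\le\Delta_{\rm M/G}=m+\frac{E[S^2]}{2(m+E[S])}+E[S]. \tag{3}$$

We prove Theorem 1 in Section V-B. The bound holds at every load and is attained by Poisson arrivals. Hence, for each IFR service distribution, it is the exact maximum of the average age over NBUE interarrival times with mean $m$. The NBUE class contains multimodal distributions. It also contains the geometric interarrival times that result when periodic updates are erased independently before they reach the server.

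Next, we show that neither assumption can be weakened to a neighboring ageing class.

**Theorem 2.** *Each of the following families contains a blocking system with $\Delta>\Delta_{\rm M/G}$:*

*(a) HNBUE interarrival times and deterministic service times;*

*(b) deterministic interarrival times and service times that are both IFRA and DMRL.*

The examples are constructed in Section V-C. Part (b) is also a counterexample to [2, Theorem 2], which assumes DMRL interarrival and NBUE service times. Deterministic times are IFR, so the inclusions in Section V-G give a complete classification.

**Corollary 1.** *Let $\mathcal Y$ and $\mathcal S$ each be one of the classes IFR, IFRA, NBU, DMRL, NBUE and HNBUE. Then (3) holds for all $Y\in\mathcal Y$ and $S\in\mathcal S$ if and only if $\mathcal Y\subseteq{\rm NBUE}$ and $\mathcal S={\rm IFR}$.*

### B. Age for IFR Interarrival and IFR Service Times

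We now compare age distributions. Let $Y^e$ be exponential with mean $m$, and let $B$ be Bernoulli with mean $P_b$. In (4), the variables $S$, $Y^e$, $B$ and $S^*$ are independent.

**Theorem 3.** *Consider a blocking system with IFR service times.*

*(a) If the interarrival times are IFR, then*

$$\mathcal A\ \le_{\rm st}\ S+Y^e+BS^*\ \le_{\rm st}\ \mathcal A_{\rm M/G}. \tag{4}$$

*(b) If the interarrival times have decreasing failure rate (DFR), both inequalities in (4) are reversed.*

*(c) If the interarrival times are NBUE and the service times are exponential, then $\mathcal A\le_{\rm st}\mathcal A_{\rm M/G}$.*

We prove Theorem 3 in Section V-D. Part (a) covers every system in [1, Theorem 5]. For these systems, Poisson arrivals thus maximize every age violation probability and the average of every nondecreasing age penalty. Taking expectations in (4) also refines (3) to

$$\Delta\le m+P_b\frac{E[S^2]}{2E[S]}+E[S]\le\Delta_{\rm M/G}.$$

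### C. Age for Arbitrary Arrivals and Exponential Service Times

Here the interarrival times may be dependent and non-stationary. Updates arrive at $0=a_0<a_1<\cdots$, and the number $N(t)$ of arrivals in $[0,t)$ is finite. The system is empty before time zero, and the age process $\mathcal A(t)$ starts from $\mathcal A(0)=0$.

**Theorem 4.** *Consider a blocking system whose service times are exponential with rate $\mu$ and independent of the arrival times.*

*(a) Fix the arrival times and $t>0$. Let $n=N(t)$ and $y_i=\min(a_{i+1},t)-a_i$ for $0\le i<n$. Then*

$$\int_0^tE[\mathcal A(s)]\,ds+\frac{E[\mathcal A(t)]}{\mu}=\frac t\mu+\frac12\sum_{i,j=0}^{n-1}y_iy_je^{-\mu|a_i-a_j|}. \tag{5}$$

*(b) For every random arrival process with $\limsup_{t\to\infty}E[N(t)]/t\le1/m$,*

$$\liminf_{t\to\infty}\frac1t\int_0^tE[\mathcal A(s)]\,ds\ \ge\ \frac1\mu+\frac m2\coth\frac{\mu m}2 . \tag{6}$$

*Periodic arrivals with period $m$ attain equality.*

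We prove Theorem 4 in Section V-E. Equation (5) is the finite-horizon, arbitrary-arrival counterpart of the renewal expression [1, Theorem 2]

$$\Delta=\frac{E[Y^2]}{2m}+\frac{E[Ye^{-\mu Y}]}{1-E[e^{-\mu Y}]}+\frac1\mu . \tag{7}$$

Theorems 1 and 4 prove both of the numerical observations of [1] mentioned in Section I.

### D. Age for General Interarrival and Completely Monotone Service Times

A service time is completely monotone if $\bar F_S(t)=\int e^{-\mu t}\nu(d\mu)$ for a probability measure $\nu$ on $(0,\infty)$. Examples are the hyperexponential and Lomax distributions, and the gamma and Weibull distributions with shape parameter at most one. With highly variable service, a lower arrival rate may reduce the age [5], so we allow the period to exceed $m$.

**Theorem 5.** *Consider a blocking system with completely monotone service times and non-deterministic i.i.d. interarrival times with mean $m$. There is an $h\in[m,\,E[Y^2]/m]$ such that periodic arrivals with period $h$ give a strictly smaller average age.*

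We prove Theorem 5 in Section V-F. The next example shows that a nonincreasing or log-concave service density is not sufficient.

**Example 1.** Let $S$ be uniform on $[0,1]$. By [1, Theorem 1],

$$\Delta-E[S]=\frac{E[Y^2]}{2m}+\frac{\sum_{k\ge1}E[A_k(1-A_k)^+]}{1+\sum_{k\ge1}E[(1-A_k)^+]} .$$

If $Y=1/3$ with probability $3/4$ and $Y=1/2$ otherwise, then $m=3/8$ and this expression equals $\frac7{36}+\frac{13}{60}=\frac{37}{90}$.

For $Y=h$, it equals $\frac{h(9-13h)}{6(1-h)}$ on $[\frac38,\frac12]$, $\frac{h(4-3h)}{2(2-h)}$ on $[\frac12,1]$, and $\frac h2$ for $h\ge1$. The first two functions are concave, and the values at $h=\frac38,\frac12,1$ are $\frac{33}{80},\frac5{12},\frac12$. Every period $h\ge3/8$ therefore gives at least $\frac{33}{80}>\frac{37}{90}$.

## IV. Conclusions

We identified the standard ageing classes for which the M/G/1/1 formula bounds the average age of a blocking system: the largest pair is NBUE interarrival times with IFR service times. When both are IFR, the bound holds in distribution. Periodic arrivals are optimum among all feedback-free inputs for exponential service, and among renewal inputs under a maximum rate constraint for completely monotone service. It remains open whether $\mathcal A\le_{\rm st}\mathcal A_{\rm M/G}$ holds under the assumptions of Theorem 1 alone.

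## V. Appendix

### A. Renewal Identities

Let $U(s)=\sum_{k\ge0}\Pr(A_k\le s)$, which is zero for $s<0$, and write $(U*\varphi)(s)=\int_{[0,s]}\varphi(s-t)\,U(dt)$. Decomposing according to the last arrival in $[0,s]$ gives

$$\Pr(W(s)>v)=\int_{[0,s]}\bar F_Y(s-t+v)\,U(dt),\qquad s,v\ge0. \tag{8}$$

In particular, $U*\bar F_Y=1$. Define $z=m\bar F_Y-\pi_Y$ and $Z(v)=\int_v^\infty z(u)\,du$. By (8),

$$m\Pr(W(s)>v)-\pi_{W(s)}(v)=\int_{[0,s]}z(s-t+v)\,U(dt). \tag{9}$$

Setting $v=0$ in (9), and integrating (9) over $v$, we obtain respectively

$$q(s):=m-E[W(s)]=(U*z)(s),\qquad p(s):=mE[W(s)]-\tfrac12E[W(s)^2]=(U*Z)(s). \tag{10}$$

Wald's equation gives

$$mU(s)=s+m-q(s),\qquad s\ge0. \tag{11}$$

Since $U$ grows at most linearly, so do $|q|$ and $|p|$. If $Y$ is NBUE, then $z\ge0$. In that case (9) is nonnegative, $p\ge0$ and $0\le q\le m$, and we recover the classical bounds $s\le mU(s)\le s+m$ [11].

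We now expand $G=S+W(S)$ in (1) and use $E[S^2]/2=\tau(m+E[S])$. This yields

$$(\Delta_{\rm M/G}-\Delta)E[G]=(m+\tau)E[G]-\tfrac12E[G^2]=E[(S-\tau)q(S)]+E[p(S)]. \tag{12}$$

Finally, suppose that $S$ is IFR, with right endpoint $s_{\max}\le\infty$. Then $S$ has a nondecreasing hazard rate on $[0,s_{\max})$, and its only possible atom is at $s_{\max}$. Fix $x\in(0,s_{\max})$ and let $\mu\ge0$ be the hazard rate at $x$. The signed measure $\sigma(ds)=\Pr(S\in ds)-\mu\bar F_S(s)\,ds$ satisfies

$$\sigma\le0\ \text{ on }[0,x],\qquad \sigma\ge0\ \text{ on }(x,\infty). \tag{13}$$

### B. Proof of Theorem 1

We must show that (12) is nonnegative. The difficulty is that $q$ may oscillate; for $Y=1$ it is the fractional part of $s$. The first lemma controls an average of $q$ by symmetrizing over two interarrival intervals.

**Lemma 1.** *If $Y$ is NBUE, then $C(s)=\int_0^sz(u)q(s-u)\,du$ satisfies*

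$$0\le C(s)\le\int_0^s\min(u,m)\,z(u)\,du .$$

**Proof.** Write $z=g\bar F_Y$, where $g(u)=m-E[Y-u\mid Y>u]$ if $\bar F_Y(u)>0$, and $g(u)=0$ otherwise. We have $0\le g\le m$. Also $g(u)\le u$, because $E[Y\mid Y>u]\ge m$.

Apply $2g(u)g(t-u)\le g(u)^2+g(t-u)^2$ and the symmetry $u\leftrightarrow t-u$ to get

$$(z*z)(t)\le\int_0^tg(u)^2\bar F_Y(u)\bar F_Y(t-u)\,du=\big((gz)*\bar F_Y\big)(t).$$

Convolve both sides with $U$. The left side becomes $C(s)$ by (10). The right side becomes $\int_0^sg(u)z(u)\,du$, since $U*\bar F_Y=1$. ∎

The second lemma needs no ageing assumption on $S$. Let $\kappa(s)=(s-\tau)\bar F_S(s)$. The definition of $\tau$ gives $\int_0^\infty\kappa=m\tau$. Since $\kappa\le0$ on $[0,\tau]$,

$$\int_u^\infty\kappa(s)\,ds\ge m\tau,\qquad 0\le u\le\tau. \tag{14}$$

**Lemma 2.** *If $Y$ is NBUE, then*

$$\int_0^\infty\kappa(s)q(s)\,ds+\int_\tau^\infty\bar F_S(s)p(s)\,ds\ge0 .$$

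**Proof.** We bound both integrals from below by integrals against $z$.

*First integral.* By (10) and (11),

$$m\int_0^sq(t)\,dt=\int_0^sz(u)\,mU(s-u)\,du=L(s)-C(s),$$

where $L(s)=\int_0^sz(u)(m+s-u)\,du$. Thus $L'(s)=mz(s)+\int_0^sz$ almost everywhere. For $b>0$, integration by parts and Lemma 1 give

$$\begin{aligned}
m\int_0^b(s-\tau)q(s)\,ds&=\int_0^b(s-\tau)L'(s)\,ds-(b-\tau)C(b)+\int_0^bC(s)\,ds\\
&\ge\int_0^bz(u)\Big[m(u-\tau)+\int_u^b(s-\tau)\,ds-\min(u,m)(b-\tau)^+\Big]du .
\end{aligned}$$

Set $b=S$ and take expectations. We obtain $m\int_0^\infty\kappa q\ge\int_0^\infty z\,\Phi_1$, where

$$\Phi_1(u)=m\kappa(u)+\int_u^\infty\kappa(s)\,ds-\min(u,m)\,E[(S-\tau)^+;\,S>u].$$

*Second integral.* For $b\ge\tau$, (10) gives

$$m\int_\tau^bp(s)\,ds=\int_0^\infty Z(v)\big[mU(b-v)-mU(\tau-v)\big]\,dv .$$

By $s\le mU(s)\le s+m$, the bracket is at least $b-\tau-m$ when $v\le\tau$, and at least $(b-v)^+$ when $v>\tau$. Set $b=\max(S,\tau)$, take expectations, and substitute $Z(v)=\int_v^\infty z$. We obtain $m\int_\tau^\infty\bar F_S\,p\ge\int_0^\infty z\,\Phi_2$, where

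$$\Phi_2(u)=\min(u,\tau)\big(\pi_S(\tau)-m\big)+\int_\tau^{\max(u,\tau)}\pi_S(v)\,dv .$$

*The sum.* Since $z\ge0$, it suffices to show that $\Phi_1+\Phi_2\ge0$.

For $u\le\tau$, we have $\kappa(u)\ge u-\tau$. Together with (14), this gives

$$\Phi_1(u)\ge mu-u\,\pi_S(\tau)=-\Phi_2(u).$$

For $u>\tau$, we have $E[(S-\tau)^+;S>u]=\kappa(u)+\pi_S(u)$, with both terms nonnegative. The quantity subtracted in $\Phi_1(u)$ is therefore at most $m\kappa(u)+u\pi_S(u)$. Hence

$$\Phi_1(u)+\Phi_2(u)\ge\Psi(u):=\int_u^\infty\kappa(s)\,ds-u\pi_S(u)+\tau\big(\pi_S(\tau)-m\big)+\int_\tau^u\pi_S(v)\,dv .$$

By (14), $\Psi(\tau)\ge0$. Moreover, $\Psi$ is locally absolutely continuous, and $\Psi'(u)=-\kappa(u)+u\bar F_S(u)=\tau\bar F_S(u)\ge0$ almost everywhere. Thus $\Psi(u)\ge0$ for all $u>\tau$. ∎

To finish the proof, note that $0<\tau<s_{\max}$, because $E[S^2]\le s_{\max}E[S]$. Apply (13) with $x=\tau$. Since $q\ge0$ and $p\ge0$,

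$$E[(S-\tau)q(S)]\ge\mu\int_0^\infty\kappa(s)q(s)\,ds,\qquad E[p(S)]\ge\mu\int_\tau^\infty\bar F_S(s)p(s)\,ds .$$

Lemma 2 now shows that (12) is nonnegative. ∎

### C. Proof of Theorem 2

*(a)* Let $Y=1$ with probability $7/8$ and $Y=3$ otherwise, so that $m=5/4$ and $E[Y^2]=2$. For $t\le1$, we have $\pi_Y(t)=m-t\le me^{-t/m}$. For $1\le t\le3$, the inequality $x\le e^{x-1}$ gives

$$\pi_Y(t)=\frac{3-t}8\le\frac{e^{7/5}}8\,me^{-t/m}\le me^{-t/m}.$$

Thus $Y$ is HNBUE.

Let $S=n$ be an integer. By (8) and the discrete renewal theorem, $E[W(n)]\to E[Y(Y+1)]/(2m)=13/10$. From (1), (2) and $E[G^2]\ge E[G]^2$,

$$\Delta-\Delta_{\rm M/G}\ge\frac{E[W(n)]-m}2-\frac{m^2}{2(n+m)}\longrightarrow\frac1{40}.$$

Any large $n$ gives the required system.

*(b)* Let $Y=1$, and let $\{s\}$ denote the fractional part of $s$. Then $W(s)=1-\{s\}$, $q(s)=\{s\}$ and $p(s)\le1/2$. For an integer $n\ge1$ and $0<\epsilon\le1/24$, define

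$$\psi(s)=\begin{cases}0,&0\le s<n,\\ 1+2\cdot\mathbf 1\big(\{s\}\ge\frac12\big),&n\le s<2n,\\ 1,&2n\le s<8n.\end{cases}$$

Let $S$ have hazard rate $\epsilon\psi(s)/n$ on $[0,8n)$, with its remaining mass at $8n$.

We have $\int_0^s\psi\le s$ on $[0,8n)$, and $\psi\ge1$ on $[n,8n)$. Hence $s\psi(s)\ge\int_0^s\psi$, and $S$ is IFRA. The derivative of the mean residual life equals the hazard rate times the mean residual life, minus one. This is at most $(3\epsilon/n)(8n)-1\le0$, so $S$ is DMRL.

Since $\Pr(S=8n)=e^{-8\epsilon}$, we have $\bar F_S=1-O(\epsilon)$ on $[0,8n)$ and $\tau/n=4+O(\epsilon+1/n)$, with absolute implied constants. The atom does not contribute to the first term of (12), because $q(8n)=0$. The average of $\{s\}\psi(s)$ over one period is $5/4$ on $[n,2n)$ and $1/2$ on $[2n,8n)$. Substituting $s=nv$ in (12), we get

$$\begin{aligned}
\frac{(\Delta_{\rm M/G}-\Delta)E[G]}n&=\epsilon\Big[\frac54\int_1^2(v-4)\,dv+\frac12\int_2^8(v-4)\,dv\Big]+O\Big(\epsilon^2+\frac1n\Big)\\
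&=-\frac\epsilon8+O\Big(\epsilon^2+\frac1n\Big).
\end{aligned}$$

This is negative if we first choose $\epsilon$ small and then $n$ large. ∎

### D. Proof of Theorem 3

*A differential inequality.* Let $Y$ be NBUE and let $H(x)=\Pr(G^*>x)$. Almost everywhere,

$$E[G]\big(H(x)+mH'(x)\big)=E[G-x-m;\,G>x].$$

The event $S>x$ contributes $\pi_S(x)-E[q(S);S>x]$ to the right side. Given $S=s\le x$, the contribution is the negative of (9) at $v=x-s$. Therefore

$$E[G]\big(H(x)+mH'(x)\big)\le\pi_S(x)-E[q(S);\,S>x]. \tag{15}$$

Let $B_\beta$ be an independent Bernoulli variable with mean $\beta$. Multiplying by $e^{x/m}$ and integrating from $H(0)=1$ shows that

$$H(x)+mH'(x)\le\beta\Pr(S^*>x)\ \text{ a.e.}\quad\Longrightarrow\quad G^*\le_{\rm st}Y^e+B_\beta S^*. \tag{16}$$

The same implication holds with both inequalities reversed. For Poisson arrivals, $z=q=0$ and (15) is an equality. Hence

$$\mathcal A_{\rm M/G}\overset d=S+Y^e+B_{\beta_0}S^*,\qquad \beta_0=\frac{E[S]}{m+E[S]}. \tag{17}$$

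*An auxiliary function.* Let $T$ be exponential with rate $\mu>0$ and independent of the arrivals. Define

$$c=E[q(T)],\qquad w(s)=E[q(s+T)]-c,\qquad \ell(s)=\int_0^\infty e^{-\mu v}\Pr(W(s)>v)\,dv .$$

Then $w(0)=0$, $w$ is locally absolutely continuous, and $w'=\mu(w+c-q)$. By Wald's equation,

$$\gamma:=E[T+W(T)]=\frac1\mu+m-c=\frac m{1-E[e^{-\mu Y}]}=\frac m{\mu\ell(0)} .$$

If $T<W(s)$, the first arrival after $s+T$ occurs at $s+W(s)$. Otherwise, both the arrivals and $T$ restart at that epoch. Thus $E[T+W(s+T)]=E[W(s)]+\gamma E[e^{-\mu W(s)}]$. Subtracting this from $\gamma$ gives

$$w(s)=\gamma\mu\,\ell(s)-E[W(s)]=m\frac{\ell(s)}{\ell(0)}-E[W(s)]. \tag{18}$$

*Part (a).* Let $Y$ be IFR. By (8), $\Pr(W(s)>v)=\rho_s(v)\bar F_Y(v)$, where $\rho_s$ is nonincreasing and $\rho_s(0)=1$. Chebyshev's covariance inequality gives

$$\frac{E[W(s)]}m=E[\rho_s(Y^*)]\le\frac{E[e^{-\mu Y^*}\rho_s(Y^*)]}{E[e^{-\mu Y^*}]}=\frac{\ell(s)}{\ell(0)}\le1 .$$

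By (18), $0\le w\le q$. We claim that

$$E[q(S);\,S>x]\ge E[q(S)]\Pr(S^*>x),\qquad x>0. \tag{19}$$

Both sides vanish for $x\ge s_{\max}$. For $x<s_{\max}$, take $\mu$ and $\sigma$ from (13). If $\mu=0$, then $S>x$ almost surely, and (19) follows from $q\ge0$. If $\mu>0$, the equation for $w'$ gives the identity of measures

$$q(s)\Pr(S\in ds)-\mu c\,\bar F_S(s)\,ds=\big(q(s)-w(s)\big)\sigma(ds)-d\big(w\bar F_S\big)(s).$$

The product $w\bar F_S$ vanishes at zero and at infinity, and is nonnegative at $x$. By (13), the right side has a nonpositive integral over $(0,x]$ and a nonnegative integral over $(x,\infty)$. Hence

$$\frac{E[q(S);\,S\le x]}{E[S]-\pi_S(x)}\le\mu c\le\frac{E[q(S);\,S>x]}{\pi_S(x)} .$$

The ratio $E[q(S)]/E[S]$ is a weighted average of the two outer terms, which proves (19).

Now $E[S]-E[q(S)]=E[G]-m=P_bE[G]$. Thus (15) and (19) give the hypothesis of (16) with $\beta=P_b$. With (1), this proves the first inequality in (4). Since $q\ge0$, we have $E[G]\le m+E[S]$, and so $P_b\le\beta_0$. The second inequality follows from (17).

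*Part (b).* If $Y$ is DFR, then $z\le0$, so (15) is reversed and $P_b\ge\beta_0$. Also $\rho_s$ is nondecreasing, so $q\le w\le0$. The same identity of measures then gives (19) reversed, and the reversed form of (16) completes the proof.

*Part (c).* Let $Y$ be NBUE and let $S$ be exponential with rate $\mu$. Integrating $\pi_{W(s)}(v)\le m\Pr(W(s)>v)$ against $\mu e^{-\mu v}$ gives $E[W(s)]\le(1+m\mu)\ell(s)$. We have $\gamma\mu=1+m\mu-\mu c$, $c\ge0$ and $E[W(s)]\le m$. Therefore (18) gives

$$w(s)+c\ge c-\frac{\mu c\,E[W(s)]}{1+m\mu}\ge\frac c{1+m\mu}.$$

The right side of (15) equals $e^{-\mu x}(1/\mu-w(x)-c)$, which is thus at most $\gamma e^{-\mu x}/(1+m\mu)$. Here $\gamma=E[G]$ and $1/(1+m\mu)=\beta_0$, so (16) and (17) apply. ∎

### E. Proof of Theorem 4

*(a)* Let $X(s)$ be the time since the last accepted arrival. The age has unit slope and drops to $X(s)$ at a departure. Departures have intensity $\mu$ while the server is busy, and $\mathcal A(s)=X(s)$ while it is idle. Hence

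$$E[\mathcal A(t)]=t-\mu\int_0^tE[\mathcal A(s)-X(s)]\,ds. \tag{20}$$

The server is busy immediately after every arrival. By memorylessness, arrivals $i+1,\dots,j$ are all blocked with probability $e^{-\mu(a_j-a_i)}$. For $s\in[a_j,a_j+y_j)$, it follows that

$$E[X(s)]=s-a_j+\sum_{i<j}y_ie^{-\mu(a_j-a_i)} .$$

Integrating over $[0,t)$ and substituting in (20) gives (5).

*(b)* Fix the arrival times. The matrix $M_{ij}=e^{-\mu|a_i-a_j|}$ is positive semidefinite, being an Ornstein–Uhlenbeck covariance matrix. We use the weights found by Leinster and Willerton for finite subsets of the line [12]. Let $\theta_i=\tanh(\mu y_i/2)$ for $0\le i\le n-2$, let $\theta_{-1}=\theta_{n-1}=1$, and put $\omega_i=(\theta_{i-1}+\theta_i)/2$.

For $0\le i\le n-2$, we have $\theta_i(M_{ji}+M_{j,i+1})=|M_{j,i+1}-M_{ji}|$. These terms sum over $i$ to $2-M_{j0}-M_{j,n-1}$, so $(M\omega)_j=1$ for every $j$. The Cauchy–Schwarz inequality and the concavity of $\tanh$ on $[0,\infty)$ give

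$$t^2=(y^{\mathsf T}M\omega)^2\le(y^{\mathsf T}My)\Big(1+\sum_{i=0}^{n-2}\theta_i\Big)\le(y^{\mathsf T}My)\big(1+t\varphi(n/t)\big),$$

where $\varphi(\lambda)=\lambda\tanh(\mu/(2\lambda))$ is increasing and concave.

Now average over the arrivals, and let $I(t)=\int_0^tE[\mathcal A(s)]\,ds$. On every sample path, $\int_0^t\mathcal A(s)\,ds\ge\mathcal A(t)^2/2$, so $E[\mathcal A(t)]\le\sqrt{2I(t)}$. By (5) and Jensen's inequality,

$$\frac{I(t)}t+\frac{\sqrt{2I(t)}}{\mu t}\ge\frac1\mu+\frac1{2/t+2\varphi(E[N(t)]/t)} .$$

The second term on the left vanishes along any sequence $t\to\infty$ on which $I(t)/t$ is bounded. This proves (6). Setting $Y=m$ in (7) gives equality. ∎

### F. Proof of Theorem 5

We may regard each service as exponential with a rate $\mu$ drawn from $\nu$. By Wald's equation and (7), $E[G\mid\mu]=\gamma(\mu)$ and $E[G^2\mid\mu]=2\gamma(\mu)\alpha(\mu)$, where

$$\gamma(\mu)=\frac m{1-E[e^{-\mu Y}]},\qquad \alpha(\mu)=\frac{\hat m}2+\frac{E[Ye^{-\mu Y}]}{1-E[e^{-\mu Y}]},\qquad \hat m=\frac{E[Y^2]}m .$$

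For period $h$, these functions become $\gamma_h(\mu)=h/(1-e^{-\mu h})$ and $\alpha_h(\mu)=\frac h2\coth\frac{\mu h}2$. Both increase strictly with $h$. Also, $\alpha_h(\mu)$ decreases with $\mu$ and is at least $1/\mu$.

*Step 1: $\alpha(\mu)>\alpha_{\hat m}(\mu)$.* Let $\hat Y$ have the length-biased distribution $y\Pr(Y\in dy)/m$, whose mean is $\hat m$. Put $x=E[e^{-\mu\hat Y}]$. Since $Y$ is not deterministic, $x>e^{-\mu\hat m}$. We have

$$\frac1{\mu\gamma(\mu)}=E[e^{-\mu Y^*}]=\int_0^1E[e^{-\mu s\hat Y}]\,ds. \tag{21}$$

By Jensen's inequality, the last integrand is at most $x^s$. Since $E[Ye^{-\mu Y}]=mx$,

$$\alpha(\mu)-\frac{\hat m}2=x\gamma(\mu)\ge\frac1{\mu\int_0^1x^{s-1}ds}>\frac{\hat m}{e^{\mu\hat m}-1}=\alpha_{\hat m}(\mu)-\frac{\hat m}2 .$$

*Step 2: matching the mean of $G$.* Jensen's inequality gives $\gamma\ge\gamma_m$ directly, and $\gamma\le\gamma_{\hat m}$ through (21). Hence there is a unique $\eta(\mu)\in[m,\hat m]$ with $\gamma_{\eta(\mu)}(\mu)=\gamma(\mu)$, and $\eta$ is continuous. We show that $\eta$ is nonincreasing by the sign-change argument of Karlin and Novikoff [13].

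Fix $\mu_0$, let $h=\eta(\mu_0)$, and put $D(v)=\bar F_Y(v)/m-\mathbf 1(v\le h)/h$. By (21),

$$\int_0^\infty D(v)\,dv=\int_0^\infty e^{-\mu_0v}D(v)\,dv=0 .$$

The function $D$ is nonincreasing on $[0,h]$, is nonnegative beyond $h$, and is not almost everywhere zero. So there is a $v_1\in[0,h)$ such that $D\le0$ on $(v_1,h)$ and $D\ge0$ outside $[v_1,h]$.

For $\mu>\mu_0$, subtract from the convex function $x^{\mu/\mu_0}$ the affine function that agrees with it at $e^{-\mu_0v_1}$ and $e^{-\mu_0h}$. At $x=e^{-\mu_0v}$, the difference has the same sign pattern as $D(v)$. Thus $\int_0^\infty e^{-\mu v}D(v)\,dv\ge0$. By (21), $\gamma(\mu)\le\gamma_h(\mu)$, which means $\eta(\mu)\le\eta(\mu_0)$.

*Step 3: choosing one period for all rates.* Let

$$\theta=\inf_{h\in[m,\hat m]}\frac{\int\gamma_h\alpha_h\,d\nu}{\int\gamma_h\,d\nu}.$$

By (1), it suffices to prove that $\Delta-E[S]>\theta$. We claim that some $h\in[m,\hat m]$ satisfies

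$$\big(\gamma(\mu)-\gamma_h(\mu)\big)\big(\alpha_h(\mu)-\theta\big)\ge0\qquad\text{for all }\mu>0. \tag{22}$$

The first factor has the sign of $\eta(\mu)-h$. The continuous function $\mu\mapsto\alpha_{\eta(\mu)}(\mu)$ tends to infinity as $\mu\to0$, so there are two cases.

If this function equals $\theta$ at some $\mu_0$, take $h=\eta(\mu_0)$. Both factors in (22) are then nonnegative for $\mu\le\mu_0$ and nonpositive for $\mu\ge\mu_0$.

Otherwise it always exceeds $\theta$, and we take $h=\lim_{\mu\to\infty}\eta(\mu)$. The first factor is nonnegative. For $\mu'>\mu$, we have $\alpha_{\eta(\mu')}(\mu)\ge\alpha_{\eta(\mu')}(\mu')>\theta$. Letting $\mu'\to\infty$ shows that the second factor is nonnegative too.

Combining Step 1, (22) and the definition of $\theta$, we conclude that

$$(\Delta-E[S]-\theta)E[G]=\int\gamma(\alpha-\theta)\,d\nu>\int\gamma(\alpha_h-\theta)\,d\nu\ge\int\gamma_h(\alpha_h-\theta)\,d\nu\ge0 .\qquad∎$$

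### G. Ageing Classes

In addition to IFR and NBUE, we use the following standard classes [11], [14]. A positive random variable $X$ is

- *DFR* if $\bar F_X$ is log-convex on $[0,\infty)$;
- *IFRA* (increasing failure rate average) if $-\log\bar F_X(t)/t$ is nondecreasing;
- *NBU* (new better than used) if $\bar F_X(s+t)\le\bar F_X(s)\bar F_X(t)$ for all $s,t\ge0$;
- *DMRL* (decreasing mean residual life) if $\pi_X/\bar F_X$ is nonincreasing where it is defined;
- *HNBUE* (harmonic NBUE) if $\pi_X(t)\le E[X]e^{-t/E[X]}$ for all $t\ge0$.

A DFR variable satisfies $\pi_X\ge E[X]\bar F_X$. A variable with a log-concave density is IFR, and

$${\rm IFR}\subset{\rm IFRA}\subset{\rm NBU}\subset{\rm NBUE}\subset{\rm HNBUE},\qquad {\rm IFR}\subset{\rm DMRL}\subset{\rm NBUE}.$$
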